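# Closing a polylogarithmic fraction of the generalized roof duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized roof duality bounds the minimum of a pseudo-boolean function $f$ in $n$ variables by the best value $g^*$ of a submodular relaxation from a prescribed set. For a recognizable set of expressible functions of fixed degree $m$, Kahl and Strandmark compute a lower bound $\ell\ge g^*$ in polynomial time. We remove the assumption of expressibility and strengthen the conclusion. For fixed $m$, rational data and any recognizable set containing a relaxation of $f$, a deterministic polynomial-time algorithm returns $g^*$, a lower bound $\ell\le\min f$ and a labeling $x$ with

$$f(x)-g^*\le\alpha\,(\ell-g^*),\qquad \alpha=O(m^2\log^{7/2}n).$$

The new bound therefore closes at least a fraction $1/\alpha$ of the duality gap. The relaxations need not be graph cuts or sums of small submodular terms. The proof combines many local corrections of a subgradient into one quadratic minorant.

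*Keywords:* Roof duality, Higher-order, Bisubmodular function, Approximation algorithm

## 1. Introduction

Let $\mathbf B=\{0,1\}$ and let $f:\mathbf B^n\to\mathbf Q$ be given as a multilinear polynomial of degree at most $m$. We study lower bounds on

$$f_{\min}=\min_{x\in\mathbf B^n}f(x).$$

For $m=2$, the classical choice is the roof dual of Hammer, Hansen and Simeone [9]. Kolmogorov [12] extended it to higher degrees by means of submodular and bisubmodular relaxations. Kahl and Strandmark [11] then defined the generalized roof dual $g^*$ as the best bound over a set $\mathcal G$ of relaxations.

Their main theorem [11, Theorem 10] makes two assumptions on $\mathcal G$. It should be *recognizable*, meaning that it has fixed degree and a short description by linear inequalities. Its members should also be *expressible*, meaning that they are graph cuts with auxiliary variables. The conclusion is that a bound $g^*\le\ell\le f_{\min}$ can be found in polynomial time. Their bound sometimes exceeds $g^*$, but no gain is guaranteed.

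We prove that recognizability alone guarantees a gain. For fixed $m$, Theorem 4 gives a polynomial-time bound with

$$g^*+\frac{f_{\min}-g^*}{O(m^2\log^{7/2}n)}\ \le\ \ell\ \le\ f_{\min},$$

together with a complete labeling that satisfies the corresponding upper bound. The result is theoretical, since the exponent in the running time is large and grows with $m$.

### 1.1. Related work

Generalized roof duality has been iterated [7], extended to ordered labels [23] and compared with persistency methods based on linear programming [21]. Given an integer-valued bisubmodular relaxation, branching finds the exact minimum in time exponential in the gap [10]. Testing submodularity is co-NP-complete from degree four on [5], and tractable sufficient conditions are studied in [6]. Some quartic submodular functions are not expressible [24].

The closest result to ours is the $O(\sqrt{\log n})$-approximation for Min 2CNF Deletion by Agarwal, Charikar, Makarychev and Makarychev [1]. It approximates the gap of the quadratic roof dual. It can also be applied when a polynomial-size graph expressing the relaxation is supplied, and in these cases its factor is better than ours. For ratio cuts, the same factor is known for sums of polymatroidal cut functions [4]. For general submodular functions given by an oracle, Svitkina and Fleischer [22] showed that the right factor for sparsest cut is about $\sqrt{n/\log n}$. Our theorem shows that, for the duality gap, bounded degree suffices to obtain a polylogarithmic factor.

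Several ingredients are borrowed. The use of Markov's polynomial inequality in Lemma 7 follows the block sensitivity bound of Nisan and Szegedy [18]. Lemma 8 combines random shifts [15,16] with the monotonicity of proximal maps [17], and is related to the partitions of unity in [14]. Alternating between rounding and cutting planes is a known technique [2], and Proposition 12 adapts the argument of [22].

### 1.2. A brief example

Let $f$ count the pairs of equal values among $x_1,x_2,x_3$. With $s_i=2x_i-1$,

$$f=\tfrac12\big(|s_1+s_2|+|s_1+s_3|+|s_2+s_3|\big).$$

Here $f_{\min}=1$, while the roof dual is $0$ and fixes no variable. The roof dual replaces each absolute value by a linear function. If this linear function may depend on $s_1$, we get

$$f\ge\tfrac12\,s_1\big((s_1+s_2)+(s_1+s_3)-(s_2+s_3)\big)=1.$$

A large problem needs many such corrections at once, each controlled by its own variable. When the relaxation is a sum of submodular terms, different terms can be corrected separately. A general submodular polynomial comes with no such decomposition. We will show that the corrections can still be added, after scaling them by a factor that depends only on the degree and on their overlap.

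### 1.3. Outline

Section 2 collects the definitions and Section 3 states the main result. The quadratic minorants are constructed in Section 4 and turned into an algorithm in Section 5. Section 6 describes limits on further improvement.

## 2. Submodular relaxations

### 2.1. Problem formulation

Write $\bar x=\mathbf 1-x$. As in [11,12], a *relaxation* of $f$ is a submodular function $g$ on $\mathbf B^{2n}$ such that

$$g(x,\bar x)=f(x)\quad\text{and}\quad g(x,y)=g(\bar y,\bar x)\qquad\text{for all }x,y.\tag{1}$$

**Definition 1.** A set $\mathcal G$ of submodular polynomials of degree at most $m$ on $\mathbf B^{2n}$ is *recognizable* if its coefficient vectors are described by a given system of polynomially many rational linear inequalities. Auxiliary unknowns are allowed in the system.

We assume that $\mathcal G$ contains a relaxation of $f$. The *generalized roof dual* is

$$g^*=\max\{\,\min g\ :\ g\in\mathcal G\text{ satisfies (1)}\,\}.\tag{2}$$

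*Notation.* Let $\mathbf T=\{-1,0,1\}$. A pair $(x,y)$ with $x\wedge y=\mathbf 0$ is identified with $z=x-y\in\mathbf T^n$. The pairs $(x,\bar x)$ become the *labelings* $s\in\{-1,1\}^n$. We write $|\cdot|$ for the Euclidean norm and $r^+=\max(r,0)$.

*Bisubmodularity.* Put $z\sqcup z'=\operatorname{sgn}(z+z')$. Let $z\sqcap z'$ agree with $z$ where $z_i=z'_i$ and be zero elsewhere. A function $h$ on $\mathbf T^n$ is *bisubmodular* if

$$h(z\sqcap z')+h(z\sqcup z')\le h(z)+h(z')\qquad\text{for all }z,z'.$$

The restriction of a relaxation to $\mathbf T^n$ is bisubmodular. Moreover, if $(x,y)$ minimizes a relaxation, then so does $(x\wedge\bar y,\,y\wedge\bar x)\in\mathbf T^n$. Both facts are shown in [11, Section 2.1].

We say that $h$ has *order* $m$ if it is given as a sum $\sum_e h_e$ of tables, where $h_e$ depends on a set $e$ of at most $m$ variables. The individual tables need not be bisubmodular. A relaxation of degree $m$ has order $m$, with one table for each monomial.

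### 2.2. Persistency

Let $z\leftarrow z'=(z\sqcup z')\sqcup z'$. This vector equals $z'$ on the support of $z'$ and equals $z$ elsewhere. The autarky argument of [12] has the following quantitative form.

**Lemma 2.** *If $h$ is bisubmodular and non-negative, then $h(z\leftarrow z')\le h(z)+2h(z')$.*

**Proof.** Non-negativity gives $h(u\sqcup z')\le h(u)+h(z')$ for all $u$. Apply this twice. □

### 2.3. The Lovász extension

Let $h$ be bisubmodular of order $m$ with $h(\mathbf 0)=0$. After subtracting constants, we may assume that $h_e(\mathbf 0)=0$ for every $e$. For $\psi\in\mathbf R^n$ and $\theta>0$, let $z^\theta(\psi)$ have entry $\operatorname{sgn}\psi_i$ where $|\psi_i|>\theta$, and $0$ elsewhere. The Lovász extension is

$$\hat h(\psi)=\int_0^\infty h(z^\theta(\psi))\,d\theta.\tag{3}$$

It is continuous and positively homogeneous, and it agrees with $h$ on $\mathbf T^n$. By a theorem of Qi [20] (see also [12, Theorem 5]), it is convex exactly when $h$ is bisubmodular.

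A *root* is a vector $\pm\mathbf e_i$ or $\pm\mathbf e_i\pm\mathbf e_j$ with $i\ne j$. The hyperplanes orthogonal to roots are called *walls*. They divide $\mathbf R^n$ into open *chambers*, and $\hat h$ is linear on each chamber.

Let $G(\psi)$ be the gradient of $\hat h$ on the chamber that contains $\psi+t(1,2,\dots,n)$ for all small $t>0$. Convexity and homogeneity give

$$G(\psi)\cdot\psi=\hat h(\psi),\qquad G(\psi)\cdot s\le h(s)\quad\text{for every labeling }s.\tag{4}$$

Since (3) is linear in $h$, we have $G=\sum_eG_e$, where $G_e(\psi)$ depends only on the coordinates of $\psi$ in $e$.

**Lemma 3.** *For all $\psi,\psi'$, the difference $G(\psi')-G(\psi)$ is a non-negative combination of roots $a$ that satisfy $a\cdot\psi\le0\le a\cdot\psi'$ and $a\cdot\psi<a\cdot\psi'$.*

**Proof.** Join the two chambers by a segment that crosses one wall at a time. At each crossing, the two linear pieces agree on the wall, so the gradient changes by a multiple of its root $a$. Orient $a$ to be negative on the first chamber and positive on the last. Convexity makes the multiple non-negative. Finally, $a\cdot\psi$ and $a\cdot\psi'$ cannot both vanish, since ties are broken in the same way at both points. □

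## 3. Main result

Throughout the paper, we use the parameters

$$L=\lceil\log_2n\rceil+1,\qquad k=240L,\qquad \kappa=\frac1{(mk)^2},\qquad \alpha=24L\lceil\sqrt k\,\rceil(mk)^2 .$$

Thus $\alpha$ is an integer of size $O(m^2\log^{7/2}n)$.

**Theorem 4.** *Fix $m$. Let $f$ have rational coefficients, and let $\mathcal G$ be a recognizable set of submodular polynomials of degree at most $m$ that contains a relaxation of $f$. In deterministic polynomial time one can compute $g^*$, a number $\ell$ and a point $x\in\mathbf B^n$ such that*

$$g^*\le\ell\le f_{\min}\le f(x)\le g^*+\alpha(\ell-g^*).$$

*In particular, $\ell\ge g^*+(f_{\min}-g^*)/\alpha$.*

The substance of the theorem lies in the following statement about a single function. It is proved in Sections 4 and 5.

**Theorem 5.** *Fix $m$. Let $h:\mathbf T^n\to\mathbf Z$ be a non-negative bisubmodular function of order $m$, given by rational tables, with $h(\mathbf 0)=0$. Let $h_{\min}$ be its minimum over all labelings. In deterministic polynomial time one can compute an integer $j\ge0$ and a labeling $s$ with*

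$$j\le h_{\min}\le h(s)\le\alpha j.$$

**Proof of Theorem 4.** Problem (2) is a linear program in the coefficients of $g$ and a bound $\lambda$. Conditions (1) amount to polynomially many equations between coefficients. The constraints $g(x,y)\ge\lambda$ can be separated by submodular minimization, once the inequalities of $\mathcal G$ have been checked. The program is feasible, and it is bounded by $f_{\min}$. By the equivalence of separation and optimization [8], we obtain $g^*$ and an optimal rational $g$ in polynomial time.

Compute a minimizer $z^*\in\mathbf T^n$ of $g$. Lemma 2, applied to $g-g^*$, shows that $g(s\leftarrow z^*)\le g(s)$ for every labeling $s$. We may therefore fix the variables in the support of $z^*$. If no variable remains, then $z^*$ minimizes $f$ and we take $\ell=g^*$.

Otherwise, let $D$ be a common denominator of $g^*$ and the coefficients of $g$. Let $h=D(g-g^*)$, viewed as a function of the remaining variables. It satisfies the assumptions of Theorem 5, and $h_{\min}=D(f_{\min}-g^*)$. Return $\ell=g^*+j/D$ and the labeling formed by $z^*$ and $s$. □

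**Example 6.** For $m\ge2$, require each mixed second derivative of $-g$ to be a non-negative combination of products of at most $m-2$ literals. With the multipliers as auxiliary unknowns, this defines a recognizable set of degree $m$. It contains every sum of submodular functions of at most $m$ variables, including the non-expressible functions of [24] when $m\ge4$. In particular, it contains the termwise relaxation from [12, Section 4] of every $f$ of degree at most $m$. Theorem 4 thus applies to all such $f$ with rational coefficients.

From now on, $h$ is as in Theorem 5. Let $K$ be the set of pairs $(p,X)$, where $p\in[-1,1]^n$ and $X$ is a symmetric matrix with unit diagonal and entries in $[-1,1]$. This set is a cube. For a quadratic polynomial $q(s)$, let $q(p,X)$ be the result of replacing $s_i$ by $p_i$ and $s_is_j$ by $X_{ij}$. We call $q$ a *minorant* if $q(s)\le h(s)$ for all labelings.

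For a target value $t$, the algorithm repeats three steps.

1. From the current point $(p,X)\in K$, construct a random perturbation $\psi$ of $p$.
2. Construct a minorant $q$ with $\mathbf E\,\hat h(\psi)\le q(p,X)$.
3. If $q(p,X)\le t$, round $\psi$ to a labeling. Otherwise, use $q$ as a cutting plane.

All expectations will be computed exactly, so the algorithm uses no random bits.

## 4. Quadratic minorants

### 4.1. Adding local corrections

The next lemma is where the order of $h$ enters the approximation factor.

**Lemma 7.** *Let $C_1,\dots,C_n$ be sets of variables such that each variable lies in at most $k$ of them. Let $\psi,\psi^1,\dots,\psi^n\in\mathbf R^n$, where $\psi^c$ agrees with $\psi$ outside $C_c$. Then every labeling $s$ satisfies*

$$h(s)\ \ge\ G(\psi)\cdot s+\kappa\sum_{c=1}^n\big(G(\psi^c)-G(\psi)\big)\cdot s.\tag{5}$$

**Proof.** Suppose that one coordinate $i$ of a vector is moved in the direction $s_i$. Every root in Lemma 3 then has $a_is_i=1$, and hence $a\cdot s\ge0$. Such a move cannot decrease $G\cdot s$.

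Let $R$ exceed the absolute values of all entries of $\psi,\psi^1,\dots,\psi^n$. For a set $C$, obtain $\psi[C]$ from $\psi$ by setting coordinate $i$ to $Rs_i$ for every $i\in C$. Put $J(C)=G(\psi[C])\cdot s$. The observation above and (4) give

$$J(\emptyset)\le J(C)\le h(s),\qquad G(\psi^c)\cdot s\le J(C_c).\tag{6}$$

Select each index $c$ independently with probability $\sigma$. Let $F(\sigma)$ be the expected value of $J$ on the union of the selected sets. The contribution of $G_e$ depends only on the selection of those sets that meet $e$, and there are at most $mk$ of them. Hence $F$ is a polynomial of degree at most $mk$. Its derivative at zero is

$$F'(0)=\sum_c\big(J(C_c)-J(\emptyset)\big).$$

Markov's inequality states that a polynomial of degree at most $d$ that maps $[0,1]$ into an interval of length $w$ has derivative at most $d^2w$ in absolute value on $[0,1]$. By the first part of (6),

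$$F'(0)\le(mk)^2\big(h(s)-J(\emptyset)\big).$$

The second part of (6) now gives (5). □

The lemma holds for each $s$ separately, so the vectors $\psi^c$ may depend on $s$. We will let $\psi^c$ depend on the single variable $s_c$.

### 4.2. Sparse perturbations

We need directions of perturbation that overlap little and are correlated with $X$ along every root.

**Lemma 8.** *Given a rational point $(p,X)\in K$, one can compute in polynomial time an $n\times n$ matrix $U$ such that*

*(i) each row $U_i$ has at most $k$ non-zero entries, and $\|U_i\|_1=\tfrac12$;*

*(ii) $(U^{\mathsf T}a)\cdot(Xa)\ge|U^{\mathsf T}a|^2$ for every root $a$.*

**Proof.** Take shifts $\beta_1,\dots,\beta_n\in[0,\frac12]$, to be chosen below, and define

$$U_{ic}=\operatorname{sgn}(X_{ic})\,\big(|X_{ic}|-\beta_c-\lambda_i\big)^+ .$$

Here $\lambda_i\in[0,1)$ is chosen so that $\|U_i\|_1=\frac12$. This is possible because $X_{ii}-\beta_i\ge\frac12$.

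*Property (ii) holds for all shifts.* Put $\omega(u)=\sum_c\beta_c|u_c|$. We have $|X_{ic}-U_{ic}|\le\beta_c+\lambda_i$, and $(X_{ic}-U_{ic})U_{ic}=(\beta_c+\lambda_i)|U_{ic}|$. Therefore, whenever $\|u\|_1\le\frac12$,

$$(X_i-U_i)\cdot(u-U_i)\le\sum_c(\beta_c+\lambda_i)\big(|u_c|-|U_{ic}|\big)\le\omega(u)-\omega(U_i).\tag{7}$$

Taking $u=\mathbf 0$ proves (ii) for $a=\mathbf e_i$. For $a=\mathbf e_i-\epsilon\,\mathbf e_j$ with $\epsilon=\pm1$, apply (7) to row $i$ with $u=\epsilon U_j$ and to row $j$ with $u=\epsilon U_i$. The sum of the two inequalities is

$$-(Xa-U^{\mathsf T}a)\cdot U^{\mathsf T}a\le0 .$$

Since (ii) is unchanged when $a$ is negated, this covers all roots.

*Choice of the shifts.* Let $\delta=1/(2L)$ and $\beta_c=\frac12-\delta\gamma_c$. The $\gamma_c\in\{0,\dots,L\}$ are independent, with $\Pr(\gamma_c\ge u)=2^{-u}$ for $u=0,\dots,L$. Define

$$N_{i,r}=\#\{c:\ |X_{ic}|-\beta_c\ge r\delta\},\qquad \nu_{i,r}=\mathbf E\,N_{i,r}.$$

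For every integer $u$ we have $4\Pr(\gamma_c\ge u+2)\ge\Pr(\gamma_c\ge u)-2^{1-L}$. Since $n2^{1-L}\le1$, it follows that $4\nu_{i,r+2}\ge\nu_{i,r}-1$.

For each $i$ and each $r=0,\dots,2L-1$ we define one bad event, and estimate it by a Chernoff bound.

- If $\nu_{i,r}\le40L$, the bad event is $N_{i,r}>k$. As $k\ge6\nu_{i,r}$, its probability is at most $2^{-k}\le e^{-3L}$.
- If $\nu_{i,r}>40L$, the bad event is $N_{i,r+2}\le L$. Here $\nu_{i,r+2}\ge39L/4$, so $L\le\nu_{i,r+2}/5$. The probability is at most $\exp(-\frac8{25}\nu_{i,r+2})\le e^{-3L}$.

These probabilities sum to at most $2Lne^{-3L}<1$. Each event concerns a sum of independent indicators. Its probability, conditional on the values of some of the $\gamma_c$, can thus be computed by dynamic programming. Fix the $\gamma_c$ one at a time without increasing the sum of the conditional probabilities. In the end, no bad event occurs.

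Suppose that $U_i$ has more than $k$ non-zero entries, and let $r=\lfloor\lambda_i/\delta\rfloor$. Then $N_{i,r}>k$. As no bad event occurs, we must have $\nu_{i,r}>40L$ and $N_{i,r+2}>L$. Every index counted by $N_{i,r+2}$ has $|U_{ic}|>\delta$. This gives $\|U_i\|_1>L\delta=\frac12$, a contradiction. □

### 4.3. Averaging

Let $\xi$ be uniformly distributed in $Q=[-1,1]^n$, and put

$$\psi(\xi)=p+\kappa U\xi,\qquad \bar G=\mathbf E\,G(\psi(\xi)).$$

As a function of one coordinate $\xi_c$, the vector $G(\psi(\xi))$ is a step function. Take its limits as $\xi_c\to\pm1$ from inside the interval, average over the other coordinates, and call the results $\bar G_c^{\pm}$. Define

$$A_c=\tfrac12(\bar G_c^++\bar G_c^-)-\bar G,\qquad B_c=\tfrac12(\bar G_c^+-\bar G_c^-),$$

$$q(s)=\bar G\cdot s+\kappa\sum_c(A_c+s_cB_c)\cdot s.\tag{8}$$

**Lemma 9.** *The polynomial $q$ is a minorant, and $\mathbf E\,\hat h(\psi(\xi))\le q(p,X)$.*

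**Proof.** Let $C_c=\{i:U_{ic}\ne0\}$. By Lemma 8(i), each variable lies in at most $k$ of these sets. Changing $\xi_c$ affects $\psi(\xi)$ only on $C_c$. Apply Lemma 7, obtaining $\psi^c$ by letting $\xi_c$ tend to $s_c$, and average over $\xi$. The result is $h(s)\ge q(s)$.

For the second claim, we describe the derivatives of $G(\psi(\xi))$. Write $b_a=\kappa U^{\mathsf T}a$, so that

$$a\cdot\psi(\xi)=a\cdot p+b_a\cdot\xi .$$

The hyperplanes $a\cdot\psi(\xi)=0$ with $b_a\ne\mathbf 0$ divide $Q$ into cells, and $G(\psi(\xi))$ is constant inside each cell.

Consider a facet shared by two cells. By Lemma 3, the jump across it has the form $\sum_aw_aa$ with $w_a\ge0$. For each root that occurs, $a\cdot\psi(\xi)$ vanishes on the facet, and $b_a$ is a non-zero normal pointing in the direction of the crossing. For each such root, give the facet the surface density $2^{-n}w_a/|b_a|$.

Summing over the facets produces finite non-negative measures $\mu_a$. The measure $\mu_a$ is supported on $\{\xi: a\cdot p+b_a\cdot\xi=0\}$, and in the interior of $Q$ we have

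$$2^{-n}\,\frac{\partial}{\partial\xi_c}G(\psi(\xi))=\sum_a(b_a)_c\,a\,\mu_a\tag{9}$$

in the sense of distributions. The same measures serve for all $c$.

A step function $v$ on $(-1,1)$, extended to the endpoints by its limits, satisfies

$$v(1)-v(-1)=\int dv,\qquad v(1)+v(-1)-\int v\,dt=\int t\,dv,\qquad \int tv\,dt=\int\frac{1-t^2}2\,dv .$$

Apply these identities along coordinate $c$ and use (9). This gives

$$B_c=\sum_a(b_a)_c\,a\int d\mu_a,\qquad A_c=\sum_a(b_a)_c\,a\int\xi_c\,d\mu_a,$$

$$\mathbf E\big[\xi_c\,G(\psi(\xi))\big]=\sum_a(b_a)_c\,a\int\frac{1-\xi_c^2}2\,d\mu_a .$$

On the support of $\mu_a$ we have $a\cdot p=-b_a\cdot\xi$. Substituting the first two formulas in (8) therefore yields

$$q(p,X)=\bar G\cdot p+\kappa\sum_a\int\big(b_a\cdot Xa-(b_a\cdot\xi)^2\big)\,d\mu_a.\tag{10}$$

The third formula and (4) yield

$$\mathbf E\,\hat h(\psi(\xi))=\bar G\cdot p+\sum_a\int\sum_c(b_a)_c^2\,\frac{1-\xi_c^2}2\,d\mu_a\ \le\ \bar G\cdot p+\frac12\sum_a\int|b_a|^2\,d\mu_a.\tag{11}$$

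By Lemma 8(ii), $\kappa\,b_a\cdot Xa\ge|b_a|^2$. By Lemma 8(i), $b_a$ has at most $2k$ non-zero entries, so

$$\kappa(b_a\cdot\xi)^2\le2k\kappa|b_a|^2\le\tfrac12|b_a|^2 .$$

Comparing (10) and (11) root by root completes the proof. □

## 5. The algorithm

### 5.1. Exact averages

**Lemma 10.** *For fixed $m$ and rational $(p,X)$, the coefficients of $q$ can be computed exactly in polynomial time. So can the averages of $\hat h(\psi(\xi))$ and $|\psi_i(\xi)|$ over any full-dimensional rational box in $Q$.*

**Proof.** Treat each table $h_e$ separately. The functions $G_e(\psi(\xi))$ and $\hat h_e(\psi(\xi))$ depend on $d\le mk=O(m\log n)$ coordinates of $\xi$. At most $m^2$ walls involve only variables of $e$. They cut the $d$-dimensional box into a bounded number of polytopes, and both functions are affine inside each of them. The same holds for $|\psi_i(\xi)|$.

It thus suffices to find the volumes and first moments of these polytopes. For $\bar G_c^\pm$ we also need the volumes of their facets on the boundary of the box.

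A face is determined by its tight constraints, so each polytope has at most $3^d2^{m^2}$ faces. This is polynomial in $n$, and the faces can be listed by linear programming. Process them in order of increasing dimension, writing each face as a union of pyramids from one of its vertices over its facets, as in [13]. To keep all numbers rational, measure an $r$-dimensional face through an injective projection onto $r$ coordinates.

The vertex coordinates have a common denominator $D_0$ of polynomial bit length. Triangulating a face with its own vertices shows that its volume and first moments are integer multiples of $1/((d+1)!\,D_0^{d+1})$. They are at most $2^d$ in absolute value, so they too have polynomial bit length. □

### 5.2. Rounding

**Lemma 11.** *If $t>0$ is rational and $\mathbf E\,\hat h(\psi(\xi))\le t$, then a labeling $s$ with $h(s)\le\alpha t$ can be computed in polynomial time.*

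**Proof.** Let $Y=U_i\cdot\xi$. Then $\mathbf EY^2=|U_i|^2/3$ and $\mathbf EY^4\le3(\mathbf EY^2)^2$. Hölder's inequality and Lemma 8(i) give

$$\mathbf E|Y|\ge\frac{(\mathbf EY^2)^{3/2}}{(\mathbf EY^4)^{1/2}}\ge\frac{|U_i|}3\ge\frac1{6\sqrt k}.$$

Since $Y$ is symmetric, $\mathbf E|p_i+\kappa Y|\ge\kappa\,\mathbf E|Y|$. Hence

$$\mathbf E|\psi_i(\xi)|\ge\eta:=\frac{\kappa}{6\lceil\sqrt k\,\rceil}\qquad\text{for every }i.$$

Start with $z=\mathbf 0$, and let $S$ be the set of zero coordinates of $z$. While $S$ is non-empty, consider

$$\Phi(\xi)=\hat h(\psi(\xi))-\frac{2t}{\eta\,\#S}\sum_{i\in S}|\psi_i(\xi)|.$$

Its average over $Q$ is at most $-t$. Bisect the box along the coordinates in cyclic order, using Lemma 10 to keep a half on which the average is at most $-t$. The function $\Phi$ has a Lipschitz constant of polynomial bit length. After polynomially many steps it varies by less than $t$ on the box, so $\Phi<0$ at the center.

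Let $\psi$ be the value of $\psi(\xi)$ at that center. By (3),

$$\int_0^\infty\Big(h(z^\theta(\psi))-\frac{2t}{\eta}\cdot\frac{\#(S\cap\operatorname{supp}z^\theta(\psi))}{\#S}\Big)\,d\theta<0 .$$

The integrand is therefore negative for one of the at most $n$ non-zero vectors $z'=z^\theta(\psi)$. As $h\ge0$, the support of this $z'$ meets $S$.

Replace $z$ by $z\leftarrow z'$. This removes $\operatorname{supp}z'$ from $S$. By Lemma 2, it increases $h(z)$ by at most

$$\frac{4t}{\eta}\cdot\frac{\#(S\cap\operatorname{supp}z')}{\#S}.$$

After at most $n$ rounds, $z$ is a labeling. The fractions of $S$ removed in the successive rounds sum to at most $1+\frac12+\dots+\frac1n\le L$. Thus $h(z)\le4tL/\eta=\alpha t$. □

### 5.3. Cutting planes

**Proof of Theorem 5.** Let $M$ be an integer upper bound on $h$ obtained from its tables. Each entry of $G$ is a difference of two values of $h$. Hence there is a number $W\ge1$ of polynomial bit length that bounds the sum of the absolute coefficients of every minorant (8).

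For an integer $j\in[0,M]$, we describe a test that either finds a labeling with $h(s)\le\alpha j$ or proves that $h_{\min}>j$. Put $t=j+1/(2\alpha)$ and run the central-cut ellipsoid method [8, Section 3.2] on $K$. A query point outside $K$ is cut off by a facet of $K$. At a query point $(p,X)\in K$, compute $U$ and $q$.

- If $q(p,X)\le t$, then Lemmas 9 and 11 give a labeling with $h(s)\le\alpha j+\frac12$. Since $h(s)$ and $\alpha j$ are integers, $h(s)\le\alpha j$. The test *succeeds*.
- Otherwise, cut off the query point by the linear inequality $q\le t$. If $q$ is constant, this inequality is infeasible and the test *fails* at once.

Suppose that $h_{\min}\le j$, and let $s^*$ be an optimal labeling. Every minorant is at most $j$ at the point $(s^*,s^*s^{*\mathsf T})\in K$. All points of $K$ within distance $1/(2\alpha W)$ of it in the maximum norm then satisfy every cut. These points have volume at least $(2\alpha W)^{-\dim K}$.

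After polynomially many iterations, the ellipsoid has smaller volume than this. If the test has not succeeded by then, it fails. In both cases of failure, we have proved that $h_{\min}>j$.

The test succeeds for $j=M$, and we regard it as failing for $j=-1$. Bisection finds an integer $j\ge0$ such that the test succeeds for $j$ and fails for $j-1$. No monotonicity of the test is needed for this. The failure gives $j\le h_{\min}$, and the success gives a labeling with $h(s)\le\alpha j$. □

## 6. Limits

*The factor.* Let $f$ be the total weight of the violated constraints in a system of constraints $x_i=x_j$ and $x_i\ne x_j$. Its quadratic roof dual is $0$, so Theorem 4 returns an $\alpha$-approximate minimizer. Under the Unique Games Conjecture, every constant factor is NP-hard for this problem [3]. An unconditional proof for the special case Min-UnCut has been announced in [19]. A constant $\alpha$ should therefore not be expected, even for $m=2$.

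*The order.* Without a bound on the order, access to function values is not enough for Theorem 5.

**Proposition 12.** *Suppose that a deterministic algorithm evaluates $h$ at no more than $T\ge1$ points and returns $j$ with $j\le h_{\min}\le\rho j$, for every non-negative integer-valued bisubmodular $h$ on $\mathbf T^n$ with $h(\mathbf 0)=0$. Then $\rho\ge n/\lceil\sqrt{2n\ln(4T)}\,\rceil$.*

**Proof.** Let $b=\lceil\sqrt{2n\ln(4T)}\,\rceil$ and $h_0(z)=\|z\|_1$. For a labeling $\sigma$, define

$$h_\sigma(z)=\min_{w\in\mathbf T}\Big(b|w|+\sum_i|z_i-\sigma_iw|\Big)=\min\big(\|z\|_1,\ b+n-|\sigma\cdot z|\big).$$

For a root $a$, the function $|a\cdot z|$ has the convex Lovász extension $|a\cdot\psi|$ and is therefore bisubmodular. Taking sums and minimizing over a variable preserve bisubmodularity. Hence $h_0$ and $h_\sigma$ are admissible inputs.

Run the algorithm on $h_0$. The two functions can differ at a queried point $z$ only if $|\sigma\cdot z|>b$. For a uniformly random $\sigma$, this has probability at most $2e^{-b^2/(2n)}\le1/(2T)$. Some $h_\sigma$ thus agrees with $h_0$ on all queries. The common output satisfies $j\le h_\sigma(\sigma)\le b$, whereas $h_0$ equals $n$ on every labeling. □

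## 7. Concluding discussion

*Open problems.* We have not optimized the exponent $7/2$, and we do not know whether the factor $O(\sqrt{\log n})$ of the quadratic case is attainable for every fixed degree. The exact integration and the ellipsoid method make the algorithm impractical as it stands. However, each individual inequality (5) is valid and requires only greedy subgradients, so sampled inequalities may be useful as cutting planes. We have not tested this.

*Summary.* For every recognizable set of submodular relaxations of fixed degree, a polylogarithmic fraction of the gap between the generalized roof dual and the true minimum can be closed in deterministic polynomial time. The same algorithm returns a complete labeling whose excess over the roof dual is within a polylogarithmic factor of the least possible. Neither conclusion requires expressibility.
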